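# Crowdsourcing from Pairwise Co-occurrences with the Fewest Zeros: $2K-2$ with an Odd Cycle, Quadratically Many Without

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise co-occurrences of annotator labels can identify a Dawid-Skene (D&S) model only if some confusion probabilities vanish. This work asks how many must vanish. With $K$ classes, the existing guarantee based on symmetric nonnegative matrix factorization (SymNMF) needs $K(K-1)$ zeros, and counting parameters suggests about half as many. We show that the minimum is exactly $2K-2$ on every connected annotator graph with an odd cycle. On bipartite graphs, where symmetry is unavailable, about $K^2/2$ zeros are necessary, and about $2K^2/3$ suffice given enough annotators. The identifiable models with $2K-2$ zeros form a set of the same dimension as the set of all identifiable models, whereas the sufficiently scattered models do not. The saving has a statistical cost: for $K\ge4$, the constructed models need $\Theta(\epsilon^{-4})$ items per pair to be located within distance $\epsilon$.

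## 1 Introduction

The D&S model [1] describes each annotator by a confusion matrix, and label integration amounts to learning these matrices without ground truth. Third-order statistics identify the model under rank conditions [2, 3]. Pairwise co-occurrences are cheaper to collect, but they determine the model only up to a linear change of the latent coordinates. This ambiguity has to be removed by nonnegativity, which is binding only at zero entries.

Ibrahim, Fu, Kargas and Huang [4] removed it by assuming that two disjoint groups of annotators each satisfy the *sufficiently scattered condition* (SSC). Ibrahim and Fu [5] imputed the missing co-occurrences, obtained a SymNMF model, and needed the SSC only once. Both are sufficient conditions, and they leave two questions open.

1. **The Minimal Requirement.** A zero in a confusion matrix is an answer that an annotator never gives on some class. How few zeros can an identifiable model have?
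2. **The Value of Symmetry.** Passing from [4] to [5] halves the number of zeros that the guarantee requires. Is a factor of two the real gain?

### 1.1 Contributions

**An Exact Minimum.** If the annotator graph has an odd cycle, the minimum is $2K-2$. It is attained for every positive prior, already with three annotators (Theorem 1).

**A Linear-Quadratic Separation.** On bipartite graphs the minimum has order $K^2$, and we determine it up to an asymptotic factor of $4/3$ (Theorem 2). Symmetry therefore saves a factor of order $K$.

**Size of the Identifiable Set.** We compute the dimension of the set of identifiable models and show that the models with $2K-2$ zeros attain it (Theorem 3).

**Stability.** A linear error bound becomes possible at exactly $K(K-1)/2+1$ zeros. With fewer, a square-root bound is the best possible, and our models attain it (Theorem 4).

| Annotator graph | SSC requires | Infinitesimal rigidity requires [9] | Minimum for identifiability |
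|---|---|---|---|
| With an odd cycle | $K(K-1)$ | $K(K-1)/2+1$ | $2K-2$ |
| Bipartite, both sides large | $2K(K-1)$ | $K^2-K+1$ | between $2\lfloor K^2/4\rfloor+2$ and $\lceil 2K^2/3\rceil+2K$ |

**Notation.** We write $\|\cdot\|$ for the Frobenius norm, $\mathbf 1$ for the all-one vector and $e_k$ for the $k$th unit vector. Matrix inequalities are entrywise. A matrix is *hollow* if its diagonal is zero, and *monomial* if it is a permutation matrix times a positive diagonal matrix. Throughout, $K\ge3$.

## 2 Background

### 2.1 Dawid-Skene Model

A model $\theta$ consists of a prior $\lambda\in\mathbb R^K$ and column-stochastic matrices $A_1,\dots,A_M\in\mathbb R^{K\times K}$. Let $D=\mathrm{Diag}(\lambda)$, $\mu=D^{1/2}\mathbf 1$ and $H_m=A_mD^{1/2}$. The co-occurrence matrix of annotators $m\neq j$ is
$$R_{m,j}=A_mDA_j^\top=H_mH_j^\top .$$
It is observed on the edges of a connected graph $\mathcal G$ on $[M]$. We stack the blocks $H_m$ into $H\in\mathbb R^{MK\times K}$. Every block has column sums $\mu$, and $\|\mu\|=1$.

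The model is *regular* if $\lambda>0$ and every $A_m$ is invertible, which is the rank assumption of [4, 5]. It is *identifiable* if every $K$-class model with the same observed co-occurrences is obtained from it by relabeling the classes. Let $z_k$ be the number of zeros in column $k$ of $H$. Then $z=\sum_kz_k$ is the total number of zeros in the confusion matrices of a regular model.

### 2.2 Related Work - Scattering and Support Conditions

The SSC of Huang, Sidiropoulos and Swami [6] requires the cone generated by the rows of $H$ to contain $\mathcal C=\{x:\mathbf 1^\top x\ge\sqrt{K-1}\,\|x\|\}$. It is known to force $z_k\ge K-1$ for every $k$ [6, 7]. Indeed, $\{x_k=0\}$ is the only supporting hyperplane of $\mathcal C$ at $\mathbf 1-e_k$, so it carries a facet of the row cone.

The classical necessary condition is that no column support of a factor contains another [8, 6]. It can be met with one zero per column in each factor. The role of odd cycles was found by Ma et al. [10] for the one-coin model.

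### 2.3 Recent Development - Rigidity

The closest work is that of Krone and Kubjas [9]. They call a factorization *infinitesimally rigid* if it has no nontrivial first-order deformation, and they derive the counts in the table. They show that uniqueness can hold without infinitesimal rigidity, so those counts are not lower bounds for identifiability. They also propose looking for an analogue of the stress matrices of rigidity theory. Definition 1 below is such an analogue, modeled on the prestress stability of Connelly and Whiteley [11]. Our passage from local to global uniqueness by adding positive rows adapts [9, Corollary 4.7].

Two results from matrix theory also bear on our construction. For odd $K\ge5$, Hildebrand [12] constructed extremal copositive forms that vanish on exactly $K$ nonnegative rays, each with two zero coordinates. These yield unique completely positive factorizations with $2K$ zeros, so a linear count for SymNMF is implicit in his work. Hollow symmetric nonnegative matrices with only two nonpositive eigenvalues are studied by Charles et al. [13], and we use an explicit matrix of this kind. We know of no earlier determination of the minimum, and of no unconditional quadratic lower bound in the nonsymmetric case.

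## 3 Main Results

We first describe the models that fit given co-occurrences. If $\mathcal G$ is bipartite, let $H^{(1)}$ and $H^{(2)}$ stack the blocks on its two sides.

**Proposition 1.** *Let $\theta$ be regular.*

*(a) If $\mathcal G$ has an odd cycle, the models with the same observed co-occurrences correspond exactly to the matrices $HQ\ge0$ with $Q$ orthogonal. Thus $\theta$ is identifiable if and only if every such $Q$ is a permutation matrix.*

*(b) If $\mathcal G$ is bipartite, every such model has factors $H^{(1)}T\ge0$ and $H^{(2)}T^{-\top}\ge0$ for some invertible $T$. Moreover, $\theta$ is identifiable if and only if every $T$ satisfying these inequalities is monomial.*

This is essentially the reduction behind [4, 5], and Appendix A gives the proof. Part (a) is the uniqueness problem for SymNMF, and part (b) is the one for ordinary NMF.

### 3.1 Graphs with an Odd Cycle

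**Theorem 1.** *Let $\mathcal G$ have an odd cycle.*

*(a) A regular identifiable model has $z_k\ge1$ for all $k$, with equality for at most two classes. Hence $z\ge2K-2$.*

*(b) For every positive prior there is a regular identifiable model with $z=2K-2$. If $M\ge2K-1$, all its confusion matrices can be taken arbitrarily close to $I$.*

The proof is in Appendix B. In part (b), $2K-2$ inequalities isolate a point in a group of dimension $K(K-1)/2$. This is possible because the group is curved, and the following condition captures the effect. List the zeros of $H$ as pairs $(h_a,k_a)$, where $h_a^\top$ is the row and $k_a$ is the column of the $a$th zero.

**Definition 1.** A *stress* is a positive vector $w$ for which $B=\sum_aw_ah_ae_{k_a}^\top$ is symmetric. The list satisfies the *positive stress condition* (PSC) if, for some stress,
$$\operatorname{tr}(S^\top BS)>0\quad\text{for all skew-symmetric }S\ne0\text{ with }h_a^\top Se_{k_a}=0\text{ for all }a .$$

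The PSC is unchanged by positive rescaling of the $h_a$. Since $B$ is hollow, the columns of any orthogonal matrix satisfy $\sum_kq_k^\top Bq_k=0$. The PSC makes this identity incompatible with small feasible rotations.

The usual SSC argument uses the same identity with $B=\mathbf 1\mathbf 1^\top-I$. That matrix has $K-1$ negative eigenvalues, and $K-1$ zeros per column are spent on excluding them. We choose a $B$ with at most two nonpositive eigenvalues. Orthogonality between the columns then saves two further zeros.

### 3.2 Bipartite Graphs

Let $z_k^{(i)}$ count the zeros in column $k$ of $H^{(i)}$.

**Theorem 2.** *Let $\mathcal G$ be bipartite.*

*(a) For a regular identifiable model and all disjoint nonempty $\mathcal I,\mathcal J\subset[K]$,*
$$\sum_{k\in\mathcal J}z^{(1)}_k+\sum_{k\in\mathcal I}z^{(2)}_k\ge|\mathcal I||\mathcal J|+1. \tag{1}$$
*In particular, $z\ge2\lfloor K^2/4\rfloor+2$.*

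*(b) If each side has at least $K^2$ annotators, then for every positive prior there is a regular identifiable model with $z=\lceil2K^2/3\rceil+2K$.*

The proof is in Appendix C. The argument for (a) applies to any unique NMF whose factors have rank $K$.

Since $2\lfloor K^2/4\rfloor+2>2K-2$, the models of Theorem 1 are not identifiable on any bipartite graph. Adding annotators without zeros does not change this, however accurate they are. One additional co-labeling pair that closes an odd cycle does.

### 3.3 The Set of Identifiable Models

For $K\ge4$, a stress on $2K-2$ zeros imposes equations on the nonzero entries. One might therefore expect these models to be negligible among the identifiable ones. They are not. Let $P=(K-1)(MK+1)$ be the dimension of the space of all models.

**Theorem 3.** *Let $\mathcal G$ have an odd cycle. The regular identifiable models form a semialgebraic set of dimension exactly*
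$$P-K(K-1)/2-1 .$$
*Its subset with $z=2K-2$ has the same dimension.*

The proof is in Appendix D. Models satisfying the SSC have at least $K(K-1)$ zeros, so they form a set of dimension at most $P-K(K-1)$. In the sense of dimension, almost no identifiable model is sufficiently scattered.

### 3.4 Stability and Sample Complexity

Let $d(\theta,\theta')=\min_\Pi\|H'-H\Pi\|$, where $\Pi$ ranges over permutation matrices. Define
$$\omega_\theta(\delta)=\sup\{d(\theta,\theta'):\ \|R'_{m,j}-R_{m,j}\|\le\delta\text{ on every edge of }\mathcal G\}.$$
Following [9], $\theta$ is *infinitesimally rigid* if no skew-symmetric $S\neq0$ has $h_a^\top Se_{k_a}\ge0$ for all $a$. The constants below depend on $\theta$ and $\mathcal G$.

**Theorem 4.** *Let $\mathcal G$ have an odd cycle, and let $\delta\to0$.*

*(a) A regular identifiable model has $\omega_\theta(\delta)=O(\delta)$ if it is infinitesimally rigid, and $\omega_\theta(\delta)=\Omega(\sqrt\delta)$ otherwise. The second case holds whenever $z\le K(K-1)/2$.*

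*(b) The models constructed for Theorem 1(b) have $\omega_\theta(\delta)=O(\sqrt\delta)$.*

*(c) If $M\ge K(K-1)/2+2$, some regular identifiable model with $z=K(K-1)/2+1$ has $\omega_\theta(\delta)=O(\delta)$.*

**Corollary 1.** *Let $K\ge4$ and let $\theta$ be a model constructed for Theorem 1(b). Suppose that each edge receives its own $n$ independent items, labeled by that pair only. Then $n=\Theta(\epsilon^{-4})$ is necessary and sufficient, as $\epsilon\to0$, to test $\theta$ against all models at distance at least $\epsilon$ with error probabilities at most $1/3$.*

Both proofs are in Appendix E.

## 4 A Worked Example

Let $K=4$, where the SSC requires twelve zeros and infinitesimal rigidity requires seven. Consider the six rows on the left:
$$\begin{pmatrix}0&3&15&35\\1&0&5&19\\5&0&1&11\\11&1&0&5\\19&5&0&1\\35&15&3&0\end{pmatrix},\quad
B=\begin{pmatrix}0&3&15&35\\3&0&3&15\\15&3&0&3\\35&15&3&0\end{pmatrix},\quad
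S=\begin{pmatrix}0&-3&-2&\frac{39}{35}\\3&0&7&-2\\2&-7&0&-3\\-\frac{39}{35}&2&3&0\end{pmatrix}.$$
The weights $(1,\frac12,\frac12,\frac12,\frac12,1)$ form a stress with the displayed $B$. The skew-symmetric matrices that preserve the six zeros to first order are the multiples of $S$. Since $\operatorname{tr}(S^\top BS)=3384/35>0$, this deformation is blocked at second order. Lemmas 1 and 3 below turn these rows into an identifiable model with six zeros.

## 5 Conclusion

Identifying a regular D&S model from pairwise co-occurrences takes $2K-2$ zeros when the annotator graph has an odd cycle, and order $K^2$ zeros when it does not. Measured by this minimum, the advantage of symmetry is much larger than the SSC indicates. The additional identifiability comes from second-order effects and is paid for in samples. The exact constant in the bipartite case, which lies between $1/2$ and $2/3$, remains open.

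## References

[1] A. P. Dawid and A. M. Skene, "Maximum likelihood estimation of observer error-rates using the EM algorithm," *Applied Statistics*, 1979.

[2] Y. Zhang, X. Chen, D. Zhou, and M. I. Jordan, "Spectral methods meet EM: A provably optimal algorithm for crowdsourcing," *NeurIPS*, 2014.

[3] P. A. Traganitis, A. Pagès-Zamora, and G. B. Giannakis, "Blind multiclass ensemble classification," *IEEE Trans. Signal Process.*, 2018.

[4] S. Ibrahim, X. Fu, N. Kargas, and K. Huang, "Crowdsourcing via pairwise co-occurrences: Identifiability and algorithms," *NeurIPS*, 2019. arXiv:1909.12325.

[5] S. Ibrahim and X. Fu, "Crowdsourcing via annotator co-occurrence imputation and provable symmetric nonnegative matrix factorization," *ICML*, 2021. arXiv:2106.07193.

[6] K. Huang, N. D. Sidiropoulos, and A. Swami, "Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition," *IEEE Trans. Signal Process.*, 2014.

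[7] N. Gillis, *Nonnegative Matrix Factorization*. SIAM, 2020.

[8] H. Laurberg, M. G. Christensen, M. D. Plumbley, L. K. Hansen, and S. H. Jensen, "Theorems on positive data: On the uniqueness of NMF," *Comput. Intell. Neurosci.*, 2008.

[9] R. Krone and K. Kubjas, "Uniqueness of nonnegative matrix factorizations by rigidity theory," *SIAM J. Matrix Anal. Appl.*, 2021. arXiv:1902.02868.

[10] Y. Ma, A. Olshevsky, C. Szepesvári, and V. Saligrama, "Gradient descent for sparse rank-one matrix completion for crowd-sourced aggregation of sparsely interacting workers," *ICML*, 2018.

[11] R. Connelly and W. Whiteley, "Second-order rigidity and prestress stability for tensegrity frameworks," *SIAM J. Discrete Math.*, 1996.

[12] R. Hildebrand, "Copositive matrices with circulant zero support set," *Linear Algebra Appl.*, 2017. arXiv:1603.05111.

[13] Z. B. Charles, M. Farber, C. R. Johnson, and L. Kennedy-Shaffer, "Nonpositive eigenvalues of hollow, symmetric, elementwise nonnegative matrices," *SIAM J. Matrix Anal. Appl.*, 2013.

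[14] G. Debreu, "Definite and semidefinite quadratic forms," *Econometrica*, 1952.

## A Proof of Proposition 1

Let $\theta'$ have the same observed co-occurrences, and put $T_m=H_m^{-1}H'_m$. Then $T_mT_j^\top=I$ on each edge, so the $T_m$ alternate between some $T$ and $T^{-\top}$ along walks. An odd cycle forces $T=T^{-\top}$.

Conversely, suppose that $HQ\ge0$ with $Q$ orthogonal. All blocks $H_mQ$ have column sums $Q^\top\mu$. This is a unit vector, and it is positive because the blocks are nonnegative and invertible. Normalizing the columns gives a model with factor $HQ$.

In the bipartite case, the column sums on the two sides are the positive vectors $T^\top\mu$ and $T^{-1}\mu$, whose inner product is $1$. Normalize the columns of each block, and take the entrywise product of these vectors as the prior. This model has the same observed co-occurrences. It is a relabeling of $\theta$ exactly when $T$ is monomial. ∎

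## B Proof of Theorem 1

### B.1 The Lower Bound

We start with the classical support condition: for all $j\ne k$, some row has $H_{ik}=0<H_{ij}$. Otherwise, replace the $j$th and $k$th columns $x,y$ by $x\cos t+y\sin t$ and $y\cos t-x\sin t$. These are nonnegative for small $t>0$, contradicting Proposition 1. In particular, $z_k\ge1$.

Now suppose that $z_1=z_2=z_3=1$, and restrict attention to these three columns. Let $g_k\in\mathbb R^3$ be the row containing the zero of column $k$. Its other two entries are positive by the support condition. Put $\ell_k(X)=g_k^\top Xe_k$. It suffices to find orthogonal $3\times3$ matrices $Q$ arbitrarily close to $I$ with all $\ell_k(Q)>0$.

If some skew-symmetric $S$ has all $\ell_k(S)>0$, take $Q=\exp(tS)$. Otherwise, by Gordan's alternative, $\sum_kw_k\ell_k$ vanishes on skew-symmetric matrices for some nonzero $w\ge0$. This means that $B=[w_1g_1,w_2g_2,w_3g_3]$ is symmetric, which forces $w>0$. Rescale the $g_k$ so that $w=\mathbf 1$.

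Define a skew-symmetric $S$ by
$$S_{21}=1/B_{12},\qquad S_{32}=1/B_{23},\qquad S_{13}=1/B_{13}.$$
Then all $\ell_k(S)=0$. Each column $s_k$ has two nonzero entries, of opposite signs, so $s_k^\top Bs_k<0$. Hence
$$\tau:=\sum_k\ell_k(S^2)=-\operatorname{tr}(S^\top BS)>0 .$$
The forms $\ell_1$ and $\ell_2$ are independent on skew-symmetric matrices. So $(\ell_1,\ell_2,\ell_3)$ maps these matrices onto the plane of vectors with sum zero. Choose a skew-symmetric $S'$ with $\ell_k(S')=\tau/6-\ell_k(S^2)/2$. Then
$$\ell_k\big(\exp(tS+t^2S')\big)=\tau t^2/6+O(t^3)>0$$
for small $t>0$, a contradiction. This proves (a).

### B.2 The Construction

We use three lemmas, proved in Appendices F–H.

**Lemma 1.** *Let $(h_a,k_a)_a$ satisfy the PSC with stress $w$. There is $c>0$ with the following property. Let $(h'_a,k_a)_a$ be a list with $h_a'^\top e_{k_a}=0$ and with a stress $w'$, where $\|h_a'-h_a\|\le c$ and $\|w'-w\|\le c$. Then every orthogonal $Q$ with $\|Q-I\|\le c$ satisfies*
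$$\min_a h_a'^\top Qe_{k_a}\le-c\|Q-I\|^2 .$$

Let $B^0$ be the hollow matrix with $B^0_{jk}=4(j-k)^2-1$ for $j\ne k$, and let $d_k=(j-k)_{j\in[K]}$. Put
$$\Gamma=\mathrm{Diag}(1,\varepsilon,\varepsilon^2,\dots,\varepsilon^2),\qquad B=\Gamma B^0\Gamma=[b_1,\dots,b_K],\qquad u_k=\Gamma d_k .$$

**Lemma 2.** *For all small $\varepsilon>0$ the following hold.*

*(i) If $S\ne0$ is skew-symmetric, $b_k^\top Se_k=0$ for all $k$, and $u_k^\top Se_k=0$ for $k\ge3$, then $\operatorname{tr}(S^\top BS)>0$.*

*(ii) The coefficients $(\alpha,\beta)$ for which $\sum_k\alpha_kb_ke_k^\top+\sum_{k\ge3}\beta_ku_ke_k^\top$ is symmetric form a line.*

*For fixed $\varepsilon$, both properties persist under small hollow symmetric perturbations of $B$.*

Let $A_\eta=(1-\eta)I+\eta\mathbf 1\mathbf 1^\top/K$ for $0<\eta<1$. This confusion matrix is invertible and has no zeros.

**Lemma 3.** *Fix a positive prior.*

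*(i) Let $h_1,\dots,h_r\ge0$ and $\mu$ be linearly independent. There is an invertible block with column sums $\mu$ whose first $r$ rows are positive multiples of the $h_i^\top$ and whose other rows are positive.*

*(ii) Fix invertible confusion matrices for some annotators and give $A_\eta$ to the rest. Assume that at least one annotator receives $A_\eta$, and at least one on each side if $\mathcal G$ is bipartite. Let $\rho>0$. For all small $\eta$, the matrix $Q$ or $T$ of any model with the same observed co-occurrences is within $\rho$ of $I$, after permuting its columns and, in the case of $T$, rescaling them positively to unit diagonal.*

For small $\sigma>0$, each of the $2K-2$ vectors
$$b_1,\qquad b_2,\qquad b_k\pm\sigma u_k\quad(k\ge3) \tag{2}$$
is positive except for a zero in the position given by its index. By Lemma 2(i), the list satisfies the PSC with weights $1,1,\frac12,\dots,\frac12$.

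Suppose that positive multiples of these vectors are placed as rows of invertible blocks with no other zeros, and that at least one annotator is left over. Give $A_\eta$ to the annotators left over. The constant $c$ of Lemma 1 does not depend on $\eta$. For small $\eta$, Lemma 3(ii) puts every feasible $Q$ within $c$ of $I$, up to a permutation. Lemma 1 then gives $Q=I$, so the model is identifiable. It remains to place the rows.

**Three annotators.** The determinants $\det[b_1,\mu,b_3,\dots,b_K]$ and $\det[\mu,b_2,b_3,\dots,b_K]$ are polynomials in the hollow symmetric matrix $B$. Neither vanishes identically. Indeed, $\mathrm{Diag}(\mu)(\mathbf 1\mathbf 1^\top-I)\mathrm{Diag}(\mu)$ is invertible, and its columns satisfy $\mu=\sum_kb_k/((K-1)\mu_k)$.

After a perturbation allowed by Lemma 2, both determinants are nonzero. For small $\sigma$, Lemma 3(i) puts $b_1$ and all $b_k+\sigma u_k$ in $H_1$, and it puts $b_2$ and all $b_k-\sigma u_k$ in $H_2$. An odd cycle implies $M\ge3$, so an annotator is left over.

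**Accurate annotators.** Let $M\ge2K-1$, and use one annotator for each vector $h$ in (2). As $\varepsilon\to0$, the direction of $b_1$ tends to $e_2$, and that of every other $b_k$ tends to $e_1$. Taking $\varepsilon$ and then $\sigma$ small, a positive multiple $r$ of $D^{-1/2}h$ has $r_j=1$ and is as close as we wish to $e_j$, where $j\in\{1,2\}$.

Replace row $j$ of $A_{\eta'}$ by $(1-\eta')r^\top$, and rescale the other entries of each column to restore its sum. For small $\eta'$, the result is close to $I$ and has exactly one zero. ∎

## C Proof of Theorem 2

### C.1 The Lower Bound

We use an elementary fact: *at most $N$ homogeneous non-strict linear inequalities in $N\ge1$ unknowns have a nonzero solution.* Either the forms have a nonzero common kernel, or they form a basis and can all be set to $1$.

Let $E$ be supported on $\mathcal I\times\mathcal J$. Then $E^2=0$, so $T=I+tE$ has $T^{-\top}=I-tE^\top$. Only the columns $\mathcal J$ of $H^{(1)}$ and the columns $\mathcal I$ of $H^{(2)}$ change, and they change linearly. For small $t>0$, nonnegativity therefore amounts to one homogeneous inequality on $E$ for each zero in those columns.

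If (1) fails, there is a solution $E\neq0$, and the resulting $T$ is not monomial. This proves (1). For a balanced partition of $[K]$, add (1) for $(\mathcal I,\mathcal J)$ and for $(\mathcal J,\mathcal I)$ to obtain the bound on $z$.

### C.2 The Construction

Call $\mathcal U\subset\mathbb R^n$ an *evaluation space* of dimension $m$, where $0<m<n$, if
$$\mathcal U=\{(\nu_jf(j))_{j\in[n]}:\ \deg f<m\}$$
for some nonzero $\nu_j$. Its orthogonal complement is an evaluation space of dimension $n-m$, with multipliers $\nu_j'=1/(\nu_j\prod_{l\ne j}(j-l))$. This is the usual Reed–Solomon duality. It follows from $\sum_jf(j)/\prod_{l\ne j}(j-l)=0$ for $\deg f\le n-2$. The next lemma is proved in Appendix I.

**Lemma 4.** *Let $\mathcal U\subset\mathbb R^n$ be an evaluation space of dimension $m$, and let $\mathcal M$ be a linear space of $n\times n$ matrices. Suppose that every $G\in\mathcal M$ with range in $\mathcal U$ has $\operatorname{tr}G^2\ge0$, with equality only if $G\,\mathcal U=0$. Then there are $m$-dimensional subspaces $\mathcal U_1,\dots,\mathcal U_n$ such that $\operatorname{tr}E^2>0$ for every nonzero $E\in\mathcal M$ with $Ee_k\in\mathcal U_k$ for all $k$.*

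**Step 1: Linear conditions.** Let $q$ be the integer nearest to $K/3$, and let $n=K-q$. Put $\mathcal U=\{(f(j))_{j\in[K]}:\deg f<n\}$. Let $V\in\mathbb R^{K\times n}$ have range $\mathcal U$ and the identity as its first $n$ rows. Let $\mathcal W\subset\mathbb R^n$ be spanned by its last $q$ rows.

The space $\mathcal W^\perp$ consists of the vectors $(f(j))_{j\in[n]}$ with $\deg f<n$ and $f$ divisible by $\prod_{l=n+1}^K(x-l)$. So it is an evaluation space, and $\mathcal W$ is one of dimension $q$.

Put $\mathcal M'=\{Y:Y\mathcal W\subset\mathcal W^\perp\}$. If $Y\in\mathcal M'$ has range in $\mathcal W$, then $Y\mathcal W=0$ and $Y^2=0$. Lemma 4 applies to $(\mathcal W,\mathcal M')$ and gives subspaces $\mathcal W_1,\dots,\mathcal W_n$.

Let $\mathcal M$ consist of the $K\times K$ matrices $E$ for which row $j$ of $EV$ lies in $\mathcal W_j$ when $j\le n$, and in $\mathcal W^\perp$ when $j>n$. Suppose that $E\in\mathcal M$ has range in $\mathcal U$. Then $EV=VX$, where $X$ consists of the first $n$ rows of $EV$, and $\operatorname{tr}E^2=\operatorname{tr}X^2$. The row conditions say that $X^\top\in\mathcal M'$ and $X^\top e_j\in\mathcal W_j$. Hence $\operatorname{tr}E^2>0$ unless $X=0$, that is, unless $E\,\mathcal U=0$.

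Now apply Lemma 4 to $(\mathcal U,\mathcal M)$, which adds $q$ conditions per column. Altogether we have
$$Kq+n(n-q)+q^2=\tfrac23K^2+3(q-K/3)^2=\lceil2K^2/3\rceil$$
homogeneous linear conditions. Each involves a single column or a single row, and together they force $\operatorname{tr}E^2>0$ for $E\ne0$.

**Step 2: From conditions to zeros.** We apply the conditions to hollow matrices only. Those on column $k$ can then be written as $v_i^\top Ee_k=0$ for $i\le r$, where each $v_i$ has $k$th entry zero. With $o_k=\mathbf 1-e_k$ and $\sigma$ small, give $H^{(1)}$ the rows
$$o_k+\sigma v_1,\quad\dots,\quad o_k+\sigma v_r,\quad o_k-\sigma\textstyle\sum_iv_i .$$
Each is positive except for one zero, and their average is $o_k$. Give $H^{(2)}$ the rows built in the same way from the conditions on row $k$. This uses $\lceil2K^2/3\rceil+2K$ zeros, fewer than $K^2$ on each side.

Suppose that matrices $T=I+E$, with $E$ hollow and $0<\rho=\|E\|\to0$, keep these rows nonnegative. Write $F=T^{-1}-I=-E+E^2+O(\rho^3)$. For a listed row $h$ with its zero in position $k$, we have $h^\top Ee_k\ge0$ on the first side and $e_k^\top Fh\ge0$ on the second. Averaging within each group and summing gives
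$$0\le\operatorname{tr}\big((\mathbf 1\mathbf 1^\top-I)(E+F)\big)=\mathbf 1^\top E^2\mathbf 1-\operatorname{tr}E^2+O(\rho^3). \tag{3}$$
Thus each of the nonnegative terms is $O(\rho^2)$. A limit point $G$ of $E/\rho$ therefore satisfies all the conditions of Step 1, as well as $G\mathbf 1=0$. Dividing (3) by $\rho^2$ gives $\operatorname{tr}G^2\le0$, contradicting Step 1.

Hence $I$ is isolated among the feasible $T$ with unit diagonal. Use Lemma 3(i) to give each listed row its own annotator, and give $A_\eta$ to the others. Lemma 3(ii) shows that the model is identifiable for small $\eta$. ∎

## D Proof of Theorem 3

Put $N=K(K-1)/2$. Let $\mathcal A$ be the manifold of real $MK\times K$ matrices whose blocks have a common column-sum vector $\mu$ of norm one. It is parametrized by $\mu$ and the first $K-1$ rows of each block, so it has dimension $P$. The regular identifiable models form a subset $\mathcal S\subset\mathcal A$, which is semialgebraic by the Tarski–Seidenberg theorem. For $H\in\mathcal A$, let $\bar H\in\mathcal A$ have every row equal to $\mu^\top/K$.

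**Upper bound.** By Proposition 1, the map $(H,Q)\mapsto HQ$ on $\mathcal S\times O(K)$ has finite fibers. Its image $\mathcal Y$ therefore has dimension $\dim\mathcal S+N$.

Take $H\in\mathcal Y$ and $t>0$, and put $H_t=(1+t)H-t\bar H$. Suppose that $H_t\in\mathcal Y$. Then $H_tQ\ge0$ and $Q^\top\mu>0$ for some orthogonal $Q$, so
$$HQ=(H_tQ+t\bar HQ)/(1+t)>0 .$$
Since $H\in\mathcal Y$, this matrix is a relabeling of an identifiable model. That contradicts Theorem 1(a), so $H_t\notin\mathcal Y$. Hence $\mathcal Y$ has empty interior in $\mathcal A$, and $\dim\mathcal S\le P-N-1$.

**Lower bound.** Let $H^\circ$ be the model of Appendix B.2 whose zeros lie in $H_1$ and $H_2$. Denote its $z=2K-2$ listed rows by $h_a$ and its stress by $w$. Among the lists $(g_a)$ with $g_a^\top e_{k_a}=0$, let $\Lambda$ be the subspace on which $\sum_aw_ag_ae_{k_a}^\top$ is symmetric. Then $\dim\Lambda\ge z(K-1)-N$.

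Consider the map $(g,\tau)\mapsto(\tau_ag_a)_a$ on $\Lambda\times\mathbb R^z$. At $(h,\mathbf 1)$, its derivative has image $\Lambda+Z$, where $Z=\{(\tau_ah_a)_a\}$ has dimension $z$. Lemma 2(ii) gives $\dim(\Lambda\cap Z)=1$. So the image of every neighborhood of $(h,\mathbf 1)$ has dimension at least $zK-N-1$.

Let the other $P-zK$ coordinates vary freely. We obtain, arbitrarily near $H^\circ$, a set of dimension at least $P-N-1$ of regular models with exactly $z$ zeros. Each has a stress $(w_a/\tau_a)_a$ close to $w$.

These models are identifiable when the neighborhood is small enough. Otherwise there are such models $H'\to H^\circ$ with $H'Q\ge0$, where $Q$ is orthogonal and not a permutation. Since $H^\circ$ is identifiable, a subsequence of these $Q$ converges to a permutation, which we may take to be $I$. This contradicts Lemma 1. ∎

## E Proofs of Theorem 4 and Corollary 1

**Reduction to a rotation.** Let the observed co-occurrences of $\theta'$ be within $\delta$ of those of $\theta$. The matrices $T_m=H_m^{-1}H'_m$ are bounded and satisfy $T_mT_j^\top=I+O(\delta)$ on edges. So their inverses are bounded, and $T_j=T_m^{-\top}+O(\delta)$ on edges.

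Every vertex is joined to vertex $1$ by walks of both parities. Hence $T_m=T_1+O(\delta)$ and $T_1T_1^\top=I+O(\delta)$. The polar decomposition gives an orthogonal $Q$ with
$$H'=HQ+O(\delta),\qquad HQ\ge-O(\delta). \tag{4}$$
By identifiability and compactness, $Q\to I$ uniformly as $\delta\to0$, after relabeling $\theta'$.

**Upper bounds.** Under the PSC, Lemma 1 and (4) give $\|Q-I\|^2=O(\delta)$, which proves (b).

If $\|Q-I\|/\delta\to\infty$ along a sequence, a limit point $S$ of $(Q-I)/\|Q-I\|$ is skew-symmetric and has $h_a^\top Se_{k_a}\ge0$ for all $a$. So infinitesimal rigidity implies $\omega_\theta(\delta)=O(\delta)$.

**Lower bound.** Let $S\ne0$ be skew-symmetric with all $h_a^\top Se_{k_a}\ge0$. By the fact in Appendix C.1, such an $S$ exists if $z\le K(K-1)/2$. For small $t>0$ we have $H\exp(tS)\ge-O(t^2)$, while the entries of $\bar H\exp(tS)$ are bounded below by a positive constant. Thus, for a large constant $C$,
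$$H'_t=\big((1-Ct^2)H+Ct^2\bar H\big)\exp(tS) \tag{5}$$
is nonnegative and defines a model. Its co-occurrences differ from those of $\theta$ by $O(t^2)$, and its distance from $\theta$ is $\Theta(t)$. This completes (a).

**Part (c).** Put $o_k=\mathbf 1-e_k$. Take the row $o_1$ and, for $1\le j<k\le K$, the rows
$$o_k+\tfrac12\Big(e_j-\tfrac1{k-1}\sum_{i<k}e_i\Big).$$
There are $K(K-1)/2+1$ rows, each with one zero. Those with a zero in position $k$ average to $o_k$, so there is a stress with $B=\mathbf 1\mathbf 1^\top-I$.

Let $S$ be skew-symmetric with all $h_a^\top Se_{k_a}\ge0$. The weighted sum of these numbers is $\operatorname{tr}(BS)=0$, so they all vanish. Then $S_{jk}$ has a common value $c_k$ for all $j<k$, and $(k-1)c_k=\sum_{l>k}c_l$. Downward induction gives $S=0$.

The list is therefore infinitesimally rigid, and it satisfies the PSC vacuously. Give each row its own annotator. Lemmas 1 and 3 yield an identifiable model, and (a) applies. ∎

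**Proof of Corollary 1.** By (b), we can choose $\delta$ of order $\epsilon^2$ with $\omega_\theta(\delta)<\epsilon$. Accept $\theta$ when every empirical co-occurrence is within $\delta/2$ of $R_{m,j}$. Under any model, each empirical matrix has mean squared error at most $1/n$. Markov's inequality shows that $n=O(\delta^{-2})$ suffices.

Conversely, $2K-2\le K(K-1)/2$ for $K\ge4$, so (5) gives an alternative with $t=\Theta(\epsilon)$. Every row of $H$ has at most one zero, so all entries of every $R_{m,j}$ are positive. The Kullback–Leibler divergence of the alternative from $\theta$ is then at most $n$ times the sum of the edgewise $\chi^2$-divergences, which is $O(nt^4)$. Pinsker's inequality gives $n=\Omega(\epsilon^{-4})$. ∎

## F Proof of Lemma 1

Suppose that the claim fails for $c=1/i$, for every $i$. We get lists $h'\to h$, stresses $w'\to w$ with matrices $B'\to B$, and orthogonal matrices $Q=I+E$ with $0<\rho=\|E\|\to0$, such that
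$$y_a:=h_a'^\top Ee_{k_a}>-\rho^2/i\quad\text{for all }a .$$
The matrix $B'$ is symmetric and $\operatorname{tr}(Q^\top B'Q)=\operatorname{tr}B'$. Therefore
$$2\sum_aw'_ay_a=2\operatorname{tr}(B'E)=-\operatorname{tr}(E^\top B'E). \tag{6}$$
The right side is $O(\rho^2)$, and the weights stay bounded and bounded away from zero. So every $y_a$ is $O(\rho^2)$.

Let $S$ be a limit point of $E/\rho$. It has norm one, it is skew-symmetric because $E+E^\top=-E^\top E$, and it satisfies $h_a^\top Se_{k_a}=0$ for all $a$. Dividing (6) by $\rho^2$ and using the lower bound on $y_a$ gives $\operatorname{tr}(S^\top BS)\le0$. This contradicts the PSC. ∎

## G Proof of Lemma 2

Fix $k$ and $v\in\mathbb R^K$, and put $m_i=\sum_j(j-k)^iv_j$, with $m_0=\mathbf 1^\top v$. Then $(B^0v)_k=4m_2-m_0+v_k$ and
$$v^\top B^0v=\|v\|^2-m_0^2+8(m_0m_2-m_1^2).$$
Eliminating $m_2$ gives
$$v^\top B^0v=\|v-m_0e_k\|^2+2m_0(B^0v)_k-8(d_k^\top v)^2. \tag{7}$$

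**(i)** Put $v^k=\Gamma Se_k$, so that $\operatorname{tr}(S^\top BS)=\sum_k(v^k)^\top B^0v^k$. The $k$th entries of $v^k$ and $B^0v^k$ vanish. For $k\ge3$ we also have $d_k^\top v^k=0$, so (7) gives
$$(v^k)^\top B^0v^k\ge\|v^k\|^2=S_{1k}^2+\varepsilon^2S_{2k}^2+\varepsilon^4\sum_{j\ge3}S_{jk}^2 .$$
For $k\in\{1,2\}$, put $x_k=(S_{jk})_{j\ge3}$. The last $K-2$ entries of $v^k$ are $\varepsilon^2x_k$. Since $B^0_{12}=3$, the equation $(B^0v^k)_k=0$ expresses the remaining entry as a fixed linear function of them. Thus $(v^k)^\top B^0v^k\ge-C\varepsilon^4\|x_k\|^2$, where $C$ depends only on $K$. For $\varepsilon\le1$, summing yields
$$\operatorname{tr}(S^\top BS)\ge(\varepsilon^2-C\varepsilon^4)\big(\|x_1\|^2+\|x_2\|^2\big)+\varepsilon^4\sum_{j,k\ge3}S_{jk}^2 .$$
If $C\varepsilon^2<1$, this is positive unless only $S_{12}$ and $S_{21}$ can be nonzero. In that case $b_1^\top Se_1=0$ gives $S=0$.

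**(ii)** Multiply by $\Gamma^{-1}$ on both sides. The columns become $\alpha_kB^0e_k+\beta'_kd_k$, where $\beta'_k=\beta_k/\Gamma_{kk}$ and $\beta'_1=\beta'_2=0$. Symmetry means that
$$(\alpha_j-\alpha_k)\Big(4(j-k)-\frac1{j-k}\Big)=\beta'_j+\beta'_k\qquad(j>k).$$
The pair $(2,1)$ gives $\alpha_2=\alpha_1$. For $j\ge3$, the pairs $(j,1)$ and $(j,2)$ give $\alpha_j=\alpha_1$ and $\beta_j'=0$, because $4x-1/x$ is strictly increasing for $x>0$.

**Perturbations.** Suppose that (i) fails along a sequence of perturbations tending to zero. A limit point of unit-norm counterexamples then violates (i) for $B$. In (ii), the dimension of a kernel cannot increase under a small perturbation, and $(\alpha,\beta)=(\mathbf 1,0)$ remains a solution. ∎

## H Proof of Lemma 3

**(i)** Add positive vectors $h_{r+1},\dots,h_{K-1}$ so that $h_1,\dots,h_{K-1},\mu$ is a basis. For small $s>0$, use the rows $sh_1,\dots,sh_{K-1}$ and $\mu-s\sum_ih_i$.

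**(ii)** Consider any sequence $\eta\to0$ together with competing models. If $\mathcal G$ has an odd cycle, then $A_\eta D^{1/2}Q\ge0$. Every limit point of $Q$ is nonnegative and orthogonal, hence a permutation matrix.

If $\mathcal G$ is bipartite, then $A_\eta D^{1/2}T$ and $A_\eta D^{1/2}T^{-\top}$ are blocks of a model, so their entries lie in $[0,1]$. Thus $T$ and $T^{-1}$ are bounded. Every limit point of $T$ is nonnegative with a nonnegative inverse, hence monomial. The claim follows in both cases. ∎

## I Proof of Lemma 4

**Step 1.** We find matrices $N_1,\dots,N_n$ such that
$$\sum_ke_k^\top GN_kGe_k>0\quad\text{whenever }G\ne0\text{ and }\operatorname{range}G\subset\mathcal U\subset\ker G. \tag{8}$$
Such a $G$ has columns in $\mathcal U$ and rows in $\mathcal U^\perp$. So $G_{jk}=\nu_j\nu'_k\,p(j,k)$ for a unique polynomial $p(x,y)$ with $\deg_xp<m$ and $\deg_yp<n-m$.

By interpolation, $p(\cdot,k)$ is a linear function of column $k$ of $G$, and $p(k,\cdot)$ is a linear function of row $k$. Hence every linear combination of the quadratic forms
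$$\Phi_a(p)=(-1)^a\sum_{k=1}^n\partial_x^ap(k,k)\,\partial_y^ap(k,k)$$
can be written as the left side of (8).

Let $\mathcal P_a$ be the space of those $p$ that are divisible by $(x-y)^a$. For $p=(x-y)^ag$,
$$\Phi_a(p)=(a!)^2\sum_kg(k,k)^2 .$$
The polynomial $g(x,x)$ has degree at most $n-2$. So $\Phi_a$ is positive semidefinite on $\mathcal P_a$, with kernel exactly $\mathcal P_{a+1}$.

We now use Debreu's lemma [14]: if a quadratic form $\Phi$ is positive semidefinite and $\Psi$ is positive definite on its kernel, then $\Psi+\gamma\Phi$ is positive definite for large $\gamma$. Starting from $\mathcal P_m=0$, downward induction gives a combination of the $\Phi_a$ that is positive definite on $\mathcal P_0$. This proves (8).

**Step 2.** Put $\mathcal U_k=(I+\varepsilon N_k)\,\mathcal U$. Suppose that, along a sequence $\varepsilon\to0^+$, there are unit-norm matrices $E_\varepsilon\in\mathcal M$ with $E_\varepsilon e_k\in\mathcal U_k$ and $\operatorname{tr}E_\varepsilon^2\le0$.

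Each $E_\varepsilon$ lies in $\mathcal M$ and is within $O(\varepsilon)$ of the space of matrices with range in $\mathcal U$. These are two fixed linear spaces, so $E_\varepsilon$ is within $O(\varepsilon)$ of their intersection. Write $E_\varepsilon=G_\varepsilon+\varepsilon Z_\varepsilon$, with $G_\varepsilon$ in the intersection and $Z_\varepsilon$ bounded. Pass to limits $G$ and $Z$, where $\|G\|=1$. Since $\operatorname{tr}G_\varepsilon^2\ge0$ and
$$0\ge\operatorname{tr}G_\varepsilon^2+2\varepsilon\operatorname{tr}(G_\varepsilon Z_\varepsilon)+O(\varepsilon^2),$$
we obtain $\operatorname{tr}G^2=0$ and $\operatorname{tr}(GZ)\le0$. The hypothesis then gives $G\,\mathcal U=0$.

Finally, $E_\varepsilon e_k=(I+\varepsilon N_k)u$ for some $u\in\mathcal U$ tending to $Ge_k$. Hence $Z_\varepsilon e_k-N_ku\in\mathcal U$, and in the limit $Ze_k-N_kGe_k\in\mathcal U$. By (8),
$$\operatorname{tr}(GZ)=\sum_ke_k^\top GN_kGe_k>0,$$
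a contradiction. So the subspaces $\mathcal U_k$ work for all small $\varepsilon>0$. ∎
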